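# THE LAGRANGE MULTIPLIERS THEOREM FOR LOCALLY CONVEX METRIC SPACES UNDER NONLINEAR ERROR BOUNDS

Claude

*Autonomous unpublished manuscript*

## Introduction

Altman [1] carried Lusternik's theorem on tangent directions, and with it the Lagrange multipliers theorem, over to mappings $P\colon X\to Y$ of Fréchet spaces. His hypotheses on the Newton directions of $P$ yield a *linear* error bound: the distance from $x$ to the solutions of $Px=0$, measured in one seminorm, is at most $c\|Px\|_p$. In Banach spaces such a bound follows from the surjectivity of $P'(x_0)$ when $P$ is smooth. In Fréchet spaces it does not, and it can fail for an equation as simple as $u+tu''=f$.

We replace the linear bound by $\varphi(\|Px\|_p)$, where $\varphi$ is an arbitrary modulus. We assume that $P'(x_0)$ is surjective and that $P'$ satisfies a local Lipschitz condition. An additional convex constraint is allowed under Robinson's condition. For every Fréchet space $Y$ we then determine exactly the moduli for which the multipliers theorem holds for all finite systems of equations with values in $Y$ (Theorem 2.1). The criterion involves only $\varphi$ and the dual norms of $Y$. It has the following consequences.

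- Every Hölder modulus $cs^\alpha$, however small $\alpha>0$ may be, suffices in every space. For $Y=C^\infty(\mathbb T)$, a modulus suffices if and only if it satisfies a Hölder estimate along some sequence $s\to0$.
- All moduli suffice if and only if $Y$ is a prequojection, as are $C(\Omega)$ and $L^r_{\rm loc}(\Omega)$.
- Altman's theorem holds without his divergence condition (1.3). His linear function $B_0$ may be replaced by any positive power, and by any function of his class $\boldsymbol B$ if $Y$ is a prequojection.

The necessity statements refer to the error bound as a hypothesis, not to the stronger hypotheses of [1]. The counterexamples to the multipliers theorem use a specially constructed space $X$ and two equations; one equation is enough if $Y$ is isomorphic to $Y\times Y$.

## 1. Tangent directions under a nonlinear error bound

Let $X$ and $Y$ be real Fréchet spaces, with topologies given by seminorms $\|\cdot\|_0\le\|\cdot\|_1\le\dots$ For $\ell\in Y'$ put
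$$\|\ell\|_q^*=\sup\{\ell(y):\|y\|_q\le1\}\in[0,\infty].$$
This is a nonincreasing function of $q$. A *modulus* is an increasing homeomorphism $\varphi$ of $[0,\infty)$, and we always write
$$s_n=\varphi^{-1}(2^{-n}),\qquad n\in\mathbb N.$$

Let $U\subset X$ be open, let $Q\subset X$ be closed and convex, and let $x_0\in U\cap Q$. Let $P\colon U\to Y$ have at each point a Gâteaux derivative $P'(x)$ which is a continuous linear operator, and let $Px_0=0$. Put
$$M=\{x\in U\cap Q:Px=0\},\qquad d(x)=\inf_{z\in M}\|x-z\|_0 .$$
Our hypotheses are the following.

(i) For every $q$ there are $j$, $c$ and a neighborhood of $x_0$ in which
$$\|(P'(x)-P'(x'))\xi\|_q\le c\|x-x'\|_j\|\xi\|_j\quad\text{for all }\xi\in X.$$

(ii) $\bigcup_{\lambda>0}\lambda P'(x_0)(Q-x_0)=Y$.

(iii) There are an index $p$ and a neighborhood $W\subset U$ of $x_0$ such that
$$d(x)\le\varphi(\|Px\|_p)\quad\text{for }x\in W\cap Q.$$

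For $Q=X$, condition (ii) says that $P'(x_0)$ is onto. Condition (i) holds if $P$ is twice continuously differentiable, by the continuity of $(x,\xi,\eta)\mapsto P''(x)(\xi,\eta)$ at $(x_0,0,0)$.

DEFINITION 1.1. A vector $h$ is a *tangent direction* if $d(x_0+th)/t\to0$ as $t\downarrow0$. It is a *contingent direction* if the lower limit of this quotient is $0$.

For $Q=X$, the two-sided notion of [1] asks that both $h$ and $-h$ be tangent.

DEFINITION 1.2. Let $S\subset\mathbb N$ be infinite. A *barrier on $S$* is a family $(\ell_n)_{n\in S}$ in $Y'$ with two properties. First, $\|\ell_n\|_p^*\le1$ for some $p$ and all $n$. Second, for every $q$, every $N$ and every $y\in Y$,
$$s_n+|\ell_n(y)|\le2^{-Nn}\|\ell_n\|_q^*\quad\text{for all large }n\in S.\tag{1.1}$$
The modulus $\varphi$ is *admissible* for $Y$ if there is no barrier on $\mathbb N$. It is *strongly admissible* if there is no barrier on any infinite set.

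It is enough to verify (1.1) for large $q$ and, since $N$ is arbitrary, up to a factor of polynomial growth in $n$. In particular, admissibility does not depend on the choice of seminorms in $Y$.

THEOREM 1.1. *Assume* (i)–(iii), *and let $h\in Q-x_0$ satisfy $P'(x_0)h=0$. If $\varphi$ is admissible for $Y$, then $h$ is a contingent direction. If $\varphi$ is strongly admissible for $Y$, then $h$ is a tangent direction.*

We prepare the proof with a change of seminorms and three lemmas. Take $x_0=0$ and write $A=P'(0)$. We use the Robinson–Ursescu theorem [15], [17] in the following form: under (ii), $A(Q\cap V)$ is a neighborhood of $0$ in $Y$ for every neighborhood $V$ of $0$ in $X$.

Start with $|\cdot|_0=\|\cdot\|_p$ on $Y$. Choose continuous seminorms $|\cdot|_i$ alternately on $X$ and on $Y$, increasing with $i$ and with $|\cdot|_i\ge\|\cdot\|_i$, as follows. Given $|\cdot|_i$ on $Y$, condition (i) allows us to take $|\cdot|_i$ on $X$ so large that its closed unit ball lies in $W$ and
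$$|(P'(x)-P'(x'))\xi|_i\le|x-x'|_i\,|\xi|_i\quad\text{if }|x|_i,|x'|_i\le1.\tag{1.2}$$
Put $K_i=\{x\in Q:|x|_i\le1\}$, and take $|\cdot|_{i+1}$ on $Y$ so large that
$$\{y:|y|_{i+1}\le1\}\subset A(K_i).\tag{1.3}$$
The sets $K_i$ are convex, decrease with $i$, and contain $0$. We write $|\cdot|_i^*$ for the new dual norms. If $|x|_i,|x'|_i,|v|_i\le1$, then (1.2) and the mean value theorem give
$$|Px'-Px-P'(v)(x'-x)|_i\le\max(|x-v|_i,|x'-v|_i)\,|x'-x|_i.\tag{1.4}$$

LEMMA 1.1. *Let $h\in Q$ and $Ah=0$. For all $m\ge0$ and $N\ge2$ there is $c>0$ such that, for every small $t>0$, some $a\in th+ct^2K_m$ satisfies $|Pa|_m\le ct^N$.*

*Proof.* For $N=2$ take $a=th$ and use (1.4). Suppose the assertion holds for $N$ and all $m$, and let $a$ and $c$ correspond to $m+1$ and $N$. By (1.3), $-Pa=A\xi$ for some $\xi\in ct^NK_m$. Then $a+\xi\in th+2ct^2K_m$, and (1.4) with $v=0$ gives
$$|P(a+\xi)|_m=|P(a+\xi)-Pa-A\xi|_m\le(t|h|_m+2ct^2)\,ct^N.$$
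This is the assertion for $N+1$. ∎

LEMMA 1.2. *Let $g_1,\dots,g_I$ be seminorms on a real vector space, and let $e_1,\dots,e_J$ be vectors. There are $\theta_j\in[0,1]$ such that*
$$g_i\Big(\sum_j\theta_je_j\Big)\ge\frac1{4IJ}\sum_jg_i(e_j)\quad\text{for all }i.$$

*Proof.* Fix $i$ with $\gamma=\sum_jg_i(e_j)>0$, and choose $j$ with $g_i(e_j)\ge\gamma/J$. When the other coefficients are fixed, two values of $\theta_j$ which violate the $i$-th inequality differ by at most $1/(2I)$. So that inequality fails on a subset of $[0,1]^J$ of measure at most $1/(2I)$. These subsets cannot cover the cube. ∎

The next lemma is the main step. If a small residual cannot be reduced below $s$, it produces one functional whose dual norms drop at every level up to $m$ and yet stay large compared with $s$.

LEMMA 1.3. *Let $m\ge0$, $s>0$ and $0<2\rho\le\tau\le1/2$. Suppose that*
$$a\in\tau K_m,\qquad|Pa|_m\le\tau\rho,\qquad|Px|_0\ge s\ \text{ for all }x\in a+2\rho K_0.$$
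*Then there is $\ell\in Y'$ with $|\ell|_0^*\le1$ and*
$$s/\rho+|\ell|_{i+1}^*\le320(m+3)^2\,\tau\,|\ell|_i^*\quad\text{for }0\le i\le m.\tag{1.5}$$

*Proof.* Let $\Delta$ be the compact convex set of all $w=(w_0,\dots,w_m)$ with $w_i\ge0$, $w_m\ge\rho$ and $\sum w_i=2\rho$. In the first three steps we fix $w\in\Delta$ and put
$$D=\sum_{i=0}^mw_iK_i,\qquad\sigma(\ell)=\sum_{i=0}^mw_i|\ell|_i^*.$$
The set $D$ is convex and contains $0$, and $a+D\subset a+2\rho K_0\subset K_0$.

*Step 1.* We claim that, whenever $|\ell|_0^*\le1$,
$$|\ell((P'(x)-A)\xi)|\le3\tau\sigma(\ell)\quad\text{for }x\in a+D,\ \xi\in D.\tag{1.6}$$
Write $x=a+\sum u_i$ and $\xi=\sum\xi_i$ with $u_i,\xi_i\in w_iK_i$. Put $v_k=a+u_k+\dots+u_m$. Then $v_0=x$ and $|v_k|_k\le2\tau\le1$. Apply (1.2) at level $k$ to the first term of
$$(P'(x)-A)\xi_k=(P'(v_k)-A)\xi_k+\sum_{i<k}(P'(v_i)-P'(v_{i+1}))\xi_k,$$
and at level $i$ to the $i$-th term of the sum. This gives
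$$|\ell((P'(x)-A)\xi_k)|\le2\tau w_k|\ell|_k^*+w_k\sigma(\ell).$$
Summation over $k$ proves (1.6).

*Step 2.* Let $\mu=\inf_{x\in a+D}|Px|_0\ge s$. We claim that some $x\in a+D$ satisfies
$$|Px+P'(x)(x'-x)|_0\ge\mu/2\quad\text{for all }x'\in a+D.\tag{1.7}$$
Otherwise each $x$ has an $x'$ violating (1.7). Since $|x'-x|_0\le2$, inequality (1.4) then gives
$$\mu\le|P(x+\theta(x'-x))|_0\le(1-\theta)|Px|_0+\theta\mu/2+4\theta^2,\qquad0<\theta<1.$$
Taking the infimum over $x$, we obtain $\mu\le8\theta$ for every such $\theta$, which is false.

*Step 3.* Let $x=a+u$ satisfy (1.7). By the separation theorem there is $\ell$ with $|\ell|_0^*=1$ and
$$s/2\le\ell(Px)+\ell(P'(x)\xi)-\ell(P'(x)u)\quad\text{for all }\xi\in D.$$
The mean value theorem gives $\ell(Px)=\ell(Pa)+\ell(P'(a+\theta u)u)$ for some $\theta\in(0,1)$. Also $\ell(Pa)\le\tau\rho|\ell|_m^*\le\tau\sigma(\ell)$. Three applications of (1.6), in which the terms $\ell(Au)$ cancel, yield
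$$s/2\le10\tau\sigma(\ell)+\ell(A\xi).$$
By (1.3), the infimum of $\ell(A\xi)$ over $D$ is at most $-\sum w_i|\ell|_{i+1}^*$. Therefore
$$\sum_{i=0}^mw_i\big(10\tau|\ell|_i^*-|\ell|_{i+1}^*\big)\ge s/2.\tag{1.8}$$

*Step 4.* We now remove the dependence of $\ell$ on $w$. Let $G\subset[0,1]^{m+2}$ consist of the vectors $(|\ell|_0^*,\dots,|\ell|_{m+1}^*)$ with $|\ell|_0^*\le1$. Consider the bilinear form
$$f(w,\gamma)=\sum_{i=0}^m w_i(10\tau\gamma_i-\gamma_{i+1}).$$
By (1.8) and von Neumann's minimax theorem, some $\gamma$ in the closed convex hull of $G$ satisfies $f(\cdot,\gamma)\ge s/2$ on $\Delta$. Hence some $\gamma$ in the convex hull satisfies $f(\cdot,\gamma)\ge s/4$ on $\Delta$. Take for $w$ the sum of the $i$-th and $m$-th unit vectors, multiplied by $\rho$. Since $\gamma_m\le\gamma_i$, we get
$$s/(4\rho)+\gamma_{i+1}\le20\tau\gamma_i,\qquad0\le i\le m.$$
By Carathéodory's theorem there are $m+3$ functionals $\ell^j$ with $\gamma_i=\sum_j|\ell^j|_i^*$ for all $i$. Lemma 1.2 gives a combination $\ell$ of them such that
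$$\frac{\gamma_i}{4(m+3)^2}\le|\ell|_i^*\le\gamma_i,\qquad0\le i\le m+1.$$
This $\ell$ has the required properties. ∎

*Proof of Theorem* 1.1. Suppose that $h$ is not tangent. Then $d(th)\ge\varepsilon t$ for some $\varepsilon>0$ and arbitrarily small $t>0$. Assign to such a $t$ the integer $n$ with $2^{1-n}\le\varepsilon t<2^{2-n}$. We obtain an infinite set $S$ and numbers $t_n>0$ with
$$t_n=O(2^{-n}),\qquad d(t_nh)\ge2^{1-n}\qquad(n\in S).$$
If $h$ is not even contingent, we can arrange that $S$ contains all large integers. So both assertions follow once we construct a barrier on $S$.

Fix $m\ge2$. Let $a_n$ be given by Lemma 1.1 for $t=t_n$ and $N=m+1$, and put $\tau=2^{-2n/3}$, $\rho=2^{-mn}$. For large $n\in S$ we have $a_n\in\tau K_m$ and $|Pa_n|_m\le\tau\rho$. Moreover, every $x\in a_n+2\rho K_0$ lies in $W\cap Q$ and satisfies $\|x-t_nh\|_0=O(4^{-n})$, uniformly in $x$. For large $n$ it follows that $d(x)\ge2^{-n}$, and (iii) gives $|Px|_0\ge s_n$.

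Thus, for all large $n\in S$, Lemma 1.3 provides $\ell$ with $\|\ell\|_p^*\le1$ and
$$2^{mn}s_n+|\ell|_{i+1}^*\le2^{-n/2}|\ell|_i^*,\qquad0\le i\le m.$$
Let $m=m(n)$ tend to infinity so slowly that such a functional $\ell_n$ exists for all large $n\in S$, and put $\ell_n=0$ for the remaining $n$. Given $q$, $N$ and $y$, as soon as $m(n)\ge q+2N$ we have
$$s_n\le2^{-Nn}|\ell_n|_q^*,\qquad|\ell_n(y)|\le|y|_{q+2N}\,|\ell_n|_{q+2N}^*\le|y|_{q+2N}\,2^{-Nn}|\ell_n|_q^*.$$
Since $|\ell_n|_q^*\le\|\ell_n\|_q^*$, the family $(\ell_n)$ is a barrier. ∎

THEOREM 1.2. *Suppose that $\varphi$ is not strongly admissible for $Y$. Then there are a Fréchet space $X$ and a $C^\infty$ mapping $P\colon X\to Y$ which satisfy* (i)–(iii) *with $Q=X$ and $x_0=0$, while some $h$ with $P'(0)h=0$ is not a tangent direction.*

*Proof.* Take a barrier on $S$, with index $p$. After discarding terms we may assume that all $\ell_n\ne0$ and that $S$ contains no two consecutive integers. Let $E$ be the Fréchet space of families $z=(z_n)_{n\in S}$ in $Y$ with
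$$\|z\|_k=\sup_n2^{kn}\|z_n\|_k<\infty\quad\text{for all }k.$$

Let either $c_n=s_n$, or $c_n=\ell_n(y)$ with $y$ fixed. By (1.1) there are integers $k(n)\to\infty$ with $|c_n|\le2^{-k(n)n}\|\ell_n\|_{k(n)}^*$ for large $n$. So we can solve $\ell_n(z_n)=c_n$ for all $n$, with $\|z_n\|_{k(n)}\le2^{1-k(n)n}$ for large $n$. Such a family belongs to $E$. Consequently there is $b\in E$ with $\ell_n(b_n)=s_n$, and the closed subspace
$$Z=\{(y,z)\in Y\times E:\ell_n(z_n)=\ell_n(y)\text{ for all }n\in S\}$$
projects onto $Y$.

Let $\chi\colon\mathbb R\to[0,1]$ be smooth, vanish outside $(3/8,5/4)$, and equal $1$ exactly on $[1/2,1]$. Put $\chi_n(t)=\chi(2^n|t|)$. For each $t$, at most one of the numbers $\chi_n(t)$, $n\in S$, is nonzero. Let $X=\mathbb R\times Z$, with first seminorm $\|(t,y,z)\|_0=|t|$, and define
$$P(t,y,z)=y+\sum_{n\in S}\chi_n(t)(b_n-z_n).\tag{1.9}$$
The mapping is affine in $(y,z)$, and
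$$\|\chi_n^{(j)}(t)z_n\|_q\le c_j'\,2^{-n}\|z\|_{q+j+1}\quad\text{for all }j,q\text{ and }z\in E,$$
with constants $c_j'$ depending only on $\chi$. So the series may be differentiated termwise any number of times, and $P$ is $C^\infty$. We have $P0=0$ and $P'(0)(t,y,z)=y$. Hence (i) and (ii) hold.

Let $x=(t,y,z)$. If $2^{-n-1}\le|t|\le2^{-n}$ for some $n\in S$, then $\ell_n(Px)=s_n$. Hence $Px\neq0$ and
$$d(x)\le|t|\le\varphi(s_n)\le\varphi(\|Px\|_p).\tag{1.10}$$
For any other $t$, the set $M$ has a point with first coordinate $t$, so that $d(x)=0$. Indeed, if all $\chi_n(t)$ vanish, take $(t,0,0)$. If $\chi_n(t)=\theta\in(0,1)$, put $y=-\theta b_n/(1-\theta)$, choose $(y,z)\in Z$, and replace $z_n$ by $y$. This proves (iii).

Finally, $h=(1,0,0)$ satisfies $P'(0)h=0$, and $d(th)\ge t/3$ for $t=3\cdot2^{-n-2}$, $n\in S$. ∎

In Banach spaces the existence of tangent directions is due to Lusternik [13]. Its deduction from a linear error bound is standard; see Ioffe [10]. In Fréchet spaces, linear estimates come from Altman's method [1], from the Nash–Moser theorem [8], and from the surjection theorems of Ekeland [5], Huynh and Théra [9], Ivanov and Zlateva [11], and Ekeland and Séré [6]. The last four need less smoothness than (i), but all these results require control of the linearized problem throughout a neighborhood of $x_0$. Nonlinear error bounds are studied, for example, by Kruger [12]. Correcting an approximate solution of high order by means of a Łojasiewicz inequality is a familiar idea in singularity theory; compare Tougeron [16]. Step 2 above uses the descent step of Frank and Wolfe [7].

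## 2. The Lagrange multipliers theorem under a nonlinear error bound

We now allow $k$ equations with values in $Y$. Thus $P\colon U\to Y^k$, where $Y^k$ carries the seminorms $\max_j\|y_j\|_q$. Let $F\colon U\to\mathbb R$, and suppose that for some $r>0$
$$F(x_0)=\min\{F(x):x\in M,\ \|x-x_0\|_0<r\}.\tag{2.1}$$
Inequalities with respect to a closed convex cone can be brought to this form with a slack variable, the cone becoming a factor of $Q$. On $F$ we impose the differentiability condition of [1].

(a) There is $F'(x_0)\in X'$ such that, for every $h\in X$,
$$[F(x_0+tz)-F(x_0)]/t\to F'(x_0)h\quad\text{as }t\downarrow0,\ \|z-h\|_0\to0,\ x_0+tz\in U.$$

THEOREM 2.1. *For a Fréchet space $Y$ and a modulus $\varphi$, the following statements are equivalent.*

(A) *$\varphi$ is admissible for $Y$.*

(B) *For every $k\ge1$, every Fréchet space $X$, and all $Q$, $x_0$, $P\colon U\to Y^k$ and $F$ satisfying* (i)–(iii), (a) *and* (2.1), *there is a continuous linear functional $l$ on $Y^k$ with*
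$$F'(x_0)h+l(P'(x_0)h)\ge0\quad\text{for all }h\in Q-x_0.\tag{2.2}$$

*For $Q=X$, relation* (2.2) *reads $F'(x_0)+l\circ P'(x_0)=0$. If* (A) *fails, then* (B) *fails already with $k=2$, $Q=X$, a $C^\infty$ mapping $P$ and a linear functional $F$.*

*Proof.* Assume (A). We first check that $\varphi$ is admissible for $Y^k$. Suppose that $\ell_n=(\ell_n^1,\dots,\ell_n^k)$ is a barrier on $\mathbb N$ for $Y^k$, with index $p$. Then $\|\ell_n\|_q^*=\sum_j\|\ell_n^j\|_q^*$. Lemma 1.2 gives $\ell_n'\in Y'$ with $\|\ell_n'\|_p^*\le1$ and
$$|\ell_n'(y)|\le\sum_j|\ell_n^j(y)|,\qquad\|\ell_n'\|_q^*\ge\frac{\|\ell_n\|_q^*}{4kn}\quad\text{for }p\le q<p+n.$$
Each $\ell_n^j(y)$ is the value of $\ell_n$ at a fixed vector of $Y^k$. Hence $(\ell_n')$ is a barrier for $Y$, contrary to (A).

Take $x_0=0$ and $A=P'(0)$. Let $h\in Q$ and $Ah=0$. By Theorem 1.1 there are $t_n\downarrow0$ and $z_n$ with $t_nz_n\in M$ and $\|z_n-h\|_0\to0$. By (2.1) and (a), $F'(0)h\ge0$. Therefore the convex set
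$$\Gamma=\{(Ah,\beta):h\in Q,\ \beta\ge F'(0)h\}\subset Y^k\times\mathbb R$$
contains no point $(0,\beta)$ with $\beta<0$, and $(0,0)$ is not an interior point of it. On the other hand, the Robinson–Ursescu theorem shows that $\Gamma\supset V\times[1,\infty)$ for some neighborhood $V$ of $0$. By separation, there is a nonzero continuous functional $(y,\beta)\mapsto l(y)+\lambda\beta$ which is nonnegative on $\Gamma$. Clearly $\lambda\ge0$. If $\lambda=0$, then $l\ge0$ on $V$, so that $l=0$, which is excluded. Division by $\lambda$ gives (2.2).

Now suppose that (A) fails. Take a barrier on $\mathbb N$, and choose $n_0$ with $\ell_n\ne0$ for $n\ge n_0$. Carry out construction (1.9) for the odd $n\ge n_0$ and for the even $n\ge n_0$. This gives spaces $Z_1,Z_2$ and mappings $P_1,P_2$. For $x=(t,\zeta_1,\zeta_2)\in X=\mathbb R\times Z_1\times Z_2$ put
$$\|x\|_0=|t|,\qquad Px=(P_1(t,\zeta_1),P_2(t,\zeta_2)),\qquad F(x)=t.$$
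Conditions (i), (ii) and (a) hold at $x_0=0$. By (1.10), $|t|\le\varphi(\|Px\|_p)$ whenever $|t|<r=2^{-n_0}$. This gives (iii). It also shows that $F=0$ at all points of $M$ with $|t|<r$, so (2.1) holds. But $h=(-1,0,0)$ satisfies $P'(0)h=0$ and $F'(0)h=-1$, so (2.2) is impossible. ∎

REMARK 2.1. If $Y$ is isomorphic to $Y\times Y$, as $C^\infty(\mathbb T)$ is, then composing $P$ with a large multiple of an isomorphism gives a counterexample with $k=1$. We do not know whether $k=1$ is enough for every $Y$.

REMARK 2.2. The counterexample does not rest on the weakness of the seminorm $|t|$. Write $\zeta_i=(y_i,z_i)$. The points with $t=0$ and $y_1=y_2=0$ belong to $M$. By the open mapping theorem, the distance from $x$ to $M$ in any given continuous seminorm is at most $c(|t|+\|(y_1,y_2)\|_q)$ for some $c$ and $q\ge p$. Near $0$ we have $\|(y_1,y_2)-Px\|_q\le c'|t|$. Also $s\le\varphi(s)$ for small $s$, because (1.1) gives $s_n\le4^{-n}$ for large $n$. So that distance is at most $c''\varphi(\|Px\|_q)$ near $0$.

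For Banach spaces, rule (2.2) under condition (ii) and the separation argument used above are classical; see Zowe and Kurcyusz [18]. Altman's Theorem 2.1 in [1] falls under the case $Q=X$, $\varphi(s)=cs$. Bachir and Blot [2] treat inequality constraints in locally convex spaces and equality constraints in Banach spaces. Eftekharinasab [4] obtains multipliers in Fréchet spaces from a condition of Palais–Smale type.

## 3. Admissible moduli

THEOREM 3.1. *A modulus $\varphi$ is admissible for every Fréchet space if and only if*
$$\liminf_{s\downarrow0}\varphi(s)/s^\alpha<\infty\quad\text{for some }\alpha>0.$$
*It is strongly admissible for every Fréchet space if and only if $\varphi(s)=O(s^\alpha)$ as $s\downarrow0$ for some $\alpha>0$. Each condition is already necessary for $Y=C^\infty(\mathbb T)$.*

*Proof.* If there is a barrier on $S$, then (1.1) with $q=p$ shows that
$$\text{for every }N,\quad s_n\le2^{-Nn}\ \text{ for all large }n\in S.\tag{3.1}$$
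Conversely, assume (3.1). On $C^\infty(\mathbb T)$, with the norms $\max_{j\le q}\sup|y^{(j)}|$, put
$$\ell_n(y)=\frac1{2\pi}\int_0^{2\pi}y(\theta)\cos(2^n\theta)\,d\theta.$$
Then $\|\ell_n\|_0^*\le1$, $\|\ell_n\|_q^*\ge2^{-qn-1}$, and $\ell_n(y)=O(2^{-Nn})$ for every $N$. This is a barrier on $S$.

Condition (3.1) fails for $S=\mathbb N$ exactly when, for some $N$, we have $\varphi(2^{-Nn})<2^{-n}$ for infinitely many $n$. It fails for every infinite $S$ exactly when, for some $N$, this inequality holds for all large $n$. Since $\varphi$ is increasing, these are the two conditions of the theorem. ∎

We next note a property of any barrier with index $p$. For $q\ge p$ and large $n$, the functionals $2^n\ell_n/\|\ell_n\|_q^*$ are defined and pointwise bounded. By the Banach–Steinhaus theorem there are $k>q$ and $c$ such that
$$0<\|\ell_n\|_k^*\le c\,2^{-n}\|\ell_n\|_q^*\quad\text{for all large }n\in S.\tag{3.2}$$

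Put $Y_p'=\{\ell:\|\ell\|_p^*<\infty\}$. We call $Y$ a *prequojection* if for every $p$ there is $q\ge p$ such that all the norms $\|\cdot\|_k^*$, $k\ge q$, are equivalent on $Y_p'$. Examples are countable products of Banach spaces and the spaces $C(\Omega)$ and $L^r_{\rm loc}(\Omega)$, where $\Omega\subset\mathbb R^n$ is open and $1\le r\le\infty$. With the usual seminorms of these spaces, the norms in question coincide for $k\ge p$.

THEOREM 3.2. *If $Y$ is a prequojection, every modulus is strongly admissible for $Y$. Otherwise some modulus is not admissible for $Y$.*

*Proof.* The first assertion follows from (3.2).

If $Y$ is not a prequojection, there are indices $p=q_0<q_1<\dots$ such that no two consecutive norms $g_i=\|\cdot\|_{q_i}^*$ are equivalent on $Y_p'$. For each $n$ we construct $\ell\in Y_p'$ with
$$g_{i+1}(\ell)<2^{-n}g_i(\ell),\qquad0\le i\le n.$$
We proceed downwards from $i=n$, starting with $\ell=0$. Suppose that the inequalities with $j<i\le n$ hold. There are $\ell'\in Y_p'$ with $g_{j+1}(\ell')$ arbitrarily small and $g_j(\ell')$ arbitrarily large. Adding such an $\ell'$ to $\ell$ preserves those inequalities and secures the one with $i=j$.

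Call the result $\ell_n$, normalized by $g_0(\ell_n)=1$. For $n\ge i+N$ we have
$$|\ell_n(y)|\le\|y\|_{q_{i+N}}2^{-Nn}g_i(\ell_n).$$
Choose a strictly decreasing sequence with $0<s_n\le2^{-n^2}g_n(\ell_n)$, and a modulus with $\varphi(s_n)=2^{-n}$. Then $(\ell_n)$ is a barrier on $\mathbb N$. ∎

COROLLARY 3.1. *Let $P$ satisfy the hypotheses of Theorem* 1 *of the Appendix, and let $P'(x_0)(X)=Y$. Suppose that either $B_0(s)=O(s^\alpha)$ as $s\downarrow 0$ for some $\alpha>0$, or $Y$ is a prequojection. Then, with $Q=X$, every $h$ with $P'(x_0)h=0$ is a tangent direction. If $F$ satisfies* (a) *and* (2.1), *then $F'(x_0)+l\circ P'(x_0)=0$ for some $l\in Y'$.*

*Proof.* The Appendix gives (iii), with $\varphi(s)=O(s^\alpha)$ in the first case. By Theorem 3.1 or 3.2, $\varphi$ is strongly admissible. Apply Theorems 1.1 and 2.1. ∎

Other thresholds occur between the two extremes of Theorems 3.1 and 3.2.

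EXAMPLE 3.1. Let $\nu_j=2^{2^j}$, and let $Y$ be the space of sequences with $\|y\|_q=\sum_j|y_j|2^{q\nu_j}<\infty$ for all $q$. Let $\varphi$ be a modulus with $s_n=2^{-n^\beta}$, where $\beta>1$. Then $\varphi$ is admissible for $Y$ if $\beta<2$, and is not admissible if $\beta>2$.

For $\beta>2$, choose $j(n)$ with $n\le\nu_{j(n)}\le n^2$ for $n\ge2$. The functionals $\ell_n(y)=y_{j(n)}$ form a barrier.

Conversely, given a barrier on $\mathbb N$, put $q=p+1$ and take $k$ from (3.2). With $e_j$ the unit vectors, we have $\|\ell_n\|_q^*=\max_j|\ell_n(e_j)|2^{-q\nu_j}$. For large $n$, a maximizing $j$ satisfies
$$s_n\le2^{-\nu_j},\qquad2^{-(k-q)\nu_j}\le c\,2^{-n}.$$
So there is $c'>0$ such that, for all large $n$, the interval $[c'n,n^\beta]$ contains some $\nu_j$. Since $\nu_{j+1}=\nu_j^2$, this forces $\beta\ge2$.

The next example satisfies our hypotheses but has no linear error bound.

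EXAMPLE 3.2. Let $Y$ be the space of smooth odd $2\pi$-periodic functions $y=\sum_{k\ge1}y_k\sin k\theta$, with $\|y\|_q=\sup_kk^q|y_k|$. Fix $f\in Y$. On $X=Q=\mathbb R\times Y$, with $\|(t,u)\|_q=|t|+\|u\|_q$, put
$$P(t,u)=u+tu''-f,\qquad x_0=(0,f).$$
Conditions (i) and (ii) are clear. We verify (iii) with $\varphi(s)=c\sqrt s$. For $k\ne n$ we have $|k^{-2}-n^{-2}|\ge\frac34\max(k^{-3},n^{-3})$, whence
$$|1-t'n^2|\le\frac1{2n}\quad\text{implies}\quad|1-t'k^2|\ge\frac1{4k}\ \text{ for all }k\ne n.\tag{3.3}$$

Let $x=(t,u)$ and $e=\|Px\|_2\le1/16$. If $|1-tk^2|\ge1/(4k)$ for all $k$, then solving for $u$ with the same $t$ gives $d(x)\le4e$.

Otherwise $\delta=1-tn^2$ satisfies $|\delta|<1/(4n)$ for some $n$. Put $\eta=\sqrt e/n$, so that $|\delta u_n-f_n|\le\eta^2$. On the square $|\delta'-\delta|\le\eta$, $|v_n-u_n|\le\eta$, the product $\delta'v_n$ has the means $\delta u_n\pm\eta^2$ over the two pairs of opposite corners. So $\delta'v_n=f_n$ at some point of the square. Put $t'=(1-\delta')/n^2$, and $v_k=f_k/(1-t'k^2)$ for $k\ne n$. Then $|t'-t|\le\sqrt e$. By (3.3), $(t',v)\in M$ and
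$$|v_k-u_k|\le4k\big(|(Px)_k|+|t'-t|k^2|u_k|\big)\le4e+4\sqrt e\,\|u\|_3\qquad(k\ne n).$$
This proves (iii), so Theorems 1.1 and 2.1 apply.

Suppose now that all $f_k\ne0$. Let $x_n=(n^{-2},u)$, where $u_n=0$ and $u_k=f_k/(1-k^2/n^2)$ for $k\ne n$. By (3.3), $x_n\to x_0$. Every $(t',v)\in M$ satisfies $|f_n|=n^2|t'-n^{-2}||v_n|$. Hence
$$d(x_n)\ge\sqrt{|f_n|}/n,\qquad\|Px_n\|_p=n^p|f_n|.$$
Since $f_n$ decreases rapidly, no error bound with exponent greater than $1/2$ holds, for any $p$ or any neighborhood. Moreover, every element of the range of $P'(x_n)$ has $n$-th coefficient $0$, so the equation $P'(x_n)h=-Px_n$ has no solution. Thus neither [1] nor any theorem which requires $P'(x)$ to be onto near $x_0$ applies to this mapping.

The property by which we defined prequojections is the negation of condition $(*)$ of Bellenot and Dubinsky [3], who introduced it in the study of nuclear Köthe quotients. For its equivalent forms, which we have not used, see Metafune and Moscatelli [14].

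## Appendix

We show that the hypotheses of [1] imply (iii), even without the condition $\sum_n1/\max_{i\le n}C_i=\infty$ and without linearity of $B_0$. The argument is Altman's diagonal method with a different choice of step lengths. As in [1], $\boldsymbol B$ consists of the continuous increasing functions $B$ on $[0,\infty)$ which vanish exactly at $0$ and satisfy $\int_0^1B(u)\,du/u<\infty$.

THEOREM 1. *Let $P\colon X\to Y$ be twice continuously differentiable, with $Px_0=0$, and let $U_0=\{x:\|x-x_0\|_0<r\}$. Suppose that for each $x\in U_0$ there is $h=h(x)$ with $P'(x)h=-Px$ and*
$$\|h\|_k\le B_k(\|Px\|_{k+p(k)}),\qquad\max_{0\le t\le1}\|P''(x+th)(h,h)\|_k\le C_k\|Px\|_k$$
*for all $k$, where $B_k\in\boldsymbol B$, $p(k)\ge0$ and $C_k>0$ do not depend on $x$. Then* (iii) *holds with $Q=X$, $p=p(0)$ and*
$$\varphi(s)=2\int_0^{2s}B_0(u)\,\frac{du}u.$$

*Proof.* Let $W=\{x:\|x-x_0\|_0+\varphi(\|Px\|_p)<r\}$, and take $x_1\in W$. Define
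$$x_{n+1}=x_n+\varepsilon_nh(x_n),\qquad\varepsilon_n=\min(1,1/C_p)/n.$$
As long as $x_n\in U_0$, Taylor's formula gives
$$\|Px_{n+1}\|_i\le(1-\varepsilon_n/2)\|Px_n\|_i\quad\text{whenever }\varepsilon_nC_i\le1.\tag{1}$$
If $B\in\boldsymbol B$, $\delta_n\ge0$ and $\delta_{n+1}=(1-\varepsilon_n/2)\delta_n$, then
$$\varepsilon_nB(\delta_n)\le2\int_{2\delta_{n+1}}^{2\delta_n}B(u)\,\frac{du}u,\tag{2}$$
because $2\delta_{n+1}\ge\delta_n$ and $-\log(1-\varepsilon_n/2)\ge\varepsilon_n/2$.

Apply (1) with $i=p$, and (2) with $B=B_0$ and $\delta_1=\|Px_1\|_p$. By induction, $\|x_n-x_1\|_0\le\varphi(\|Px_1\|_p)$, so all $x_n$ lie in $U_0$.

For each $i$, inequality (1) holds for all large $n$. Since $\sum\varepsilon_n=\infty$, we get $Px_n\to0$. Using (1) with $i=k+p(k)$ and (2) with $B=B_k$, from a large index on, we also get $\sum_n\|x_{n+1}-x_n\|_k<\infty$ for every $k$. Hence $x_n$ converges to a point $z$ with $Pz=0$ and $\|z-x_1\|_0\le\varphi(\|Px_1\|_p)$. ∎

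## References

[1] M. Altman, *The Lagrange multipliers theorem for locally convex metric spaces*, in: Computational Mathematics, Banach Center Publ. 13, PWN, Warsaw 1984.

[2] M. Bachir and J. Blot, *Lagrange multipliers in locally convex spaces*, arXiv:2305.06736.

[3] S. F. Bellenot and E. Dubinsky, *Fréchet spaces with nuclear Köthe quotients*, Trans. Amer. Math. Soc. 273 (1982), 579–594.

[4] K. Eftekharinasab, *Global implicit function theorems and critical point theory in Fréchet spaces*, arXiv:2404.00286.

[5] I. Ekeland, *An inverse function theorem in Fréchet spaces*, Ann. Inst. H. Poincaré Anal. Non Linéaire 28 (2011), 91–105.

[6] I. Ekeland and É. Séré, *A surjection theorem for maps with singular perturbation and loss of derivatives*, J. Eur. Math. Soc. 23 (2021), 3323–3349.

[7] M. Frank and P. Wolfe, *An algorithm for quadratic programming*, Naval Res. Logist. Quart. 3 (1956), 95–110.

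[8] R. S. Hamilton, *The inverse function theorem of Nash and Moser*, Bull. Amer. Math. Soc. 7 (1982), 65–222.

[9] V. N. Huynh and M. Théra, *Ekeland's inverse function theorem in graded Fréchet spaces revisited for multifunctions*, arXiv:1610.08736.

[10] A. D. Ioffe, *Regular points of Lipschitz functions*, Trans. Amer. Math. Soc. 251 (1979), 61–69.

[11] M. Ivanov and N. Zlateva, *Surjectivity in Fréchet spaces*, arXiv:1805.07055.

[12] A. Y. Kruger, *Nonlinear metric subregularity*, J. Optim. Theory Appl. 171 (2016), 820–855.

[13] L. A. Lusternik, *On conditional extrema of functionals*, Mat. Sb. 41 (1934), 390–401 (in Russian).

[14] G. Metafune and V. B. Moscatelli, *Quojections and prequojections*, in: Advances in the Theory of Fréchet Spaces, Kluwer, Dordrecht 1989, 235–254.

[15] S. M. Robinson, *Regularity and stability for convex multivalued functions*, Math. Oper. Res. 1 (1976), 130–143.

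[16] J.-C. Tougeron, *Idéaux de fonctions différentiables*, Springer, Berlin 1972.

[17] C. Ursescu, *Multifunctions with convex closed graph*, Czechoslovak Math. J. 25 (1975), 438–441.

[18] J. Zowe and S. Kurcyusz, *Regularity and stability for the mathematical programming problem in Banach spaces*, Appl. Math. Optim. 5 (1979), 49–62.
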